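\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Delay and Data Heterogeneity Bounds in Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Asynchronous Federated Learning (AFL), a server trains a model from gradients that arrive late and from only some of the clients. Hao, Cui, Yang, Wu, Feng and Hu bounded the resulting loss in terms of the delays, the number of absent clients and the data heterogeneity. This paper gives a short, self-contained proof of their main theorem, from one inequality for gradient descent with errors and one estimate of the error norm. The proof yields a smaller bound, which holds on every sample path and is linear in the average delay. Their bounds for synchronous training and for gradient reuse follow as special cases. The original statements put no condition on the learning rate $\eta$. For $L$-smooth losses, we prove them for all $\eta\le 2/L$ and give a counterexample for every $\eta>2/L$.
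\end{abstract}

\begin{IEEEkeywords}
Asynchronous Federated Learning, data heterogeneity, delayed gradients, inexact gradient descent
\end{IEEEkeywords}

\section{Introduction}
Federated learning lets edge devices train a common model while their data stay local. In Synchronous Federated Learning (SFL), the server waits for every client in every iteration. AFL removes this wait at two costs. The gradients that arrive were computed at old parameters, and the gradients that do not arrive bias the update when the clients hold different data.

Hao \emph{et al.} \cite{hao} quantify both costs. Their main result \cite[Theorem 2]{hao} concerns Asynchronous Updates with Delayed Gradients (AUDG), in which the server applies only the gradients it has just received. Two companion results concern SFL and Pseudo-synchronous Updates by Reusing Delayed Gradients (PSURDG), in which a stored gradient stands in for each missing one.

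Their proof studies the inner product of the gradient error with the vector from the optimum to the new iterate. It expands this product by a four-point identity for Bregman divergences and estimates three separate sums. One of these needs a further telescoping over each delay window, which produces a cubic polynomial in the delay. The proof then uses an independence property of the delays and adds the SFL bound. The proof of that bound is deferred to an appendix that the arXiv text does not include.

None of these steps is needed, because the norm of the gradient error already carries enough information. The contributions of this paper are as follows.
\begin{itemize}
\item We prove the AUDG bound, with its original constants, in two steps. Lemma~\ref{lem} bounds the loss by the average error norm, and the triangle inequality bounds that norm. The SFL and PSURDG bounds then take a few lines each.
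\item The same proof gives a stronger statement. It holds for every realization of the delays and absences, and it involves only the first power of the delay.
\item The proof covers every $\eta\le 2/L$. We show that the bounds of \cite{hao} are false in general for each larger learning rate, so no weaker condition on $\eta L$ is possible.
\end{itemize}

\section{Related Work}
We know of no proof of these particular bounds other than the one in \cite{hao}, whose Bregman decomposition is in the style of Agarwal and Duchi \cite{agarwal}. Most of our tools, however, are standard.

Reusing stored gradients goes back to the incremental aggregated gradient method \cite{blatt}, and it is applied to unavailable devices in \cite{gu}. G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite[Section 3.2]{gop} treat that method as gradient descent with errors, and bound the error by the length of the path travelled during the delay. We handle delayed clients in the same way. Aytekin, Feyzmahdavian and Johansson \cite{aytekin} instead apply a three-point inequality to each component and control the squared displacements. Both works obtain linear convergence, but they require bounded delays, a delay-dependent learning rate and a gradient from every component.

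For gradient descent with errors, the closest result is that of Schmidt, Le Roux and Bach \cite[Proposition 1]{schmidt}, who bound the loss at the averaged iterate for $\eta=1/L$; see also \cite{hamadouche}. Our Lemma~\ref{lem} follows the same telescoping argument, as does \cite[Lemma 1]{hao}. That argument leaves a positive residual when $\eta>1/L$. For primal-dual methods, Dai and Yan \cite{dai} reach $\eta<2/L$ by charging such residuals to the decrease of a Lyapunov function. We instead translate the new iterate and the optimum by a common vector whose time average is zero. This removes the residual for all $\eta\le2/L$, whatever the errors are. It is the one ingredient of the proof for which we know no earlier source.

\section{The System Model of Asynchronous Federated Learning}
\subsection{The System Model}
We use the model and notation of \cite{hao}. Each client $i\in\mathcal N=\{1,\dots,N\}$ has a differentiable loss $f_i:\mathbb R^n\to\mathbb R$ with minimizer $w_i^*$. The global loss is
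\begin{equation}
f(w)=\sum_{i=1}^N\lambda_if_i(w),\qquad \lambda_i\ge0,\quad\sum_{i=1}^N\lambda_i=1,
\end{equation}
and its minimizer is $w^*$.

\begin{Assumption}[Bounded Data Heterogeneity]\label{as:het}
For every client, $\|w_i^*-w^*\|\le\phi$.
\end{Assumption}

Training starts from $w^1$ and lasts $T$ iterations. In iteration $t$, the server hears from a set $\mathcal I_t\subseteq\mathcal N$, and the gradient of client $i$ has delay $\tau_i(t)\in\{0,\dots,t-1\}$. The sets and delays may be random with any joint distribution. In particular, the delay recursion of \cite{hao} is allowed but not required. The output is
\begin{equation}
\hat w(T)=\frac1T\sum_{t=1}^Tw^{t+1}.
\end{equation}

\subsection{The Profile of the Proof and Notations}
Theorems~\ref{th:sfl}--\ref{th:ps} below contain the three theorems of \cite{hao}, under the same numbers. As in that paper, expectations are taken over the $T$ iterations:
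\begin{equation}
E[X(t)]=\frac1T\sum_{t=1}^T\mathbb E\,X(t).
\end{equation}
This is the ordinary expectation whenever $\mathbb E\,X(t)$ does not depend on $t$. We abbreviate three expressions that recur in the bounds of \cite{hao}:
\begin{align}
B_T&=\frac{R^2}{2\eta T}+\frac{2L}{\mu T^2}\big[LR^2+(\mu+L)\phi^2\big],\\
M_1&=\sum_{i=1}^N\lambda_iE[\tau_i(t)],\\
M_3&=\sum_{i=1}^N\lambda_iE\Big[\tfrac13\tau_i(t)^3+\tfrac32\tau_i(t)^2+\tfrac{13}6\tau_i(t)\Big].
\end{align}
Here $\eta>0$ is the learning rate, and $L,\mu,R,G$ are the constants introduced next. Note that $0\le M_1\le M_3$.

\section{Asynchronous Updates with Delayed Gradients}
This section first bounds the loss in terms of the gradient error, which settles the synchronous case. It then bounds the error of AUDG.

\subsection{The Asynchronous Error and the Synchronous Benchmark}
Assumption~\ref{as:het} and the following assumptions of \cite{hao} are in force throughout.

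\begin{Assumption}[Smoothness]\label{as:sm}
For all $i,x,y$,
\[
f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\]
\end{Assumption}

\begin{Assumption}[Convexity]\label{as:cv}
For some $\mu>0$ and all $i,x,z$,
\[
f_i(z)\ge f_i(x)+\langle\nabla f_i(x),z-x\rangle+\tfrac\mu2\|z-x\|^2.
\]
\end{Assumption}

\begin{Assumption}[Compactness]\label{as:R}
$\|w^t-w^*\|\le R$ for $1\le t\le T+1$.
\end{Assumption}

\begin{Assumption}[Bounded Gradient]\label{as:G}
$\|\nabla f_i(w^t)\|\le G$ for all $i$ and $1\le t\le T$.
\end{Assumption}

In \cite{hao}, Assumption~\ref{as:G} is written for an unspecified $w$. We impose it only at the iterates, since a strongly convex function cannot have a bounded gradient on all of $\mathbb R^n$.

Assumptions~\ref{as:sm} and~\ref{as:cv} force $\mu\le L$, and both pass to $f$. Subtracting one from the other gives the usual three-point inequality
\begin{equation}
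f(y)-f(z)\le\langle\nabla f(x),y-z\rangle+\tfrac L2\|y-x\|^2.\label{three}
\end{equation}
We also use the textbook fact \cite[Theorem 2.1.5]{nesterov} that these two assumptions make each $\nabla f_i$ $L$-Lipschitz.\footnote{For completeness, let $\Delta=\nabla f_i(x)-\nabla f_i(x')$, $y=x-\Delta/L$ and $z=x'+\Delta/L$. Adding \eqref{three} for $f_i$ at $(x,y,z)$ and at $(x',z,y)$ gives $0\le\langle\Delta,x-x'\rangle-\|\Delta\|^2/L$. Hence $\|\Delta\|\le L\|x-x'\|$.}

\begin{definition}
The AUDG aggregation rule and its asynchronous error \cite{hao} are
\begin{align}
w^{t+1}&=w^t-\eta\sum_{i\in\mathcal I_t}\lambda_i\nabla f_i(w^{t-\tau_i(t)}),\label{audg}\\
e(t)&=\nabla f(w^t)-\sum_{i\in\mathcal I_t}\lambda_i\nabla f_i(w^{t-\tau_i(t)}).\label{err}
\end{align}
SFL is the case where $\mathcal I_t=\mathcal N$ and $\tau_i(t)=0$ for all $i$ and $t$.
\end{definition}

\begin{lemma}[Gradient Descent with Errors]\label{lem}
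If $\eta\le2/L$, then
\begin{equation}
f(\hat w(T))-f(w^*)\le\frac{R^2}{2\eta T}+\frac{LR^2}{T^2}+\frac RT\sum_{t=1}^T\|e(t)\|.\label{lemeq}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $r_t=\|w^t-w^*\|$ and $d_t=w^{t+1}-w^t$. The mean step $\bar d=(w^{T+1}-w^1)/T$ has norm at most $2R/T$, and the shifts $s_t=(\bar d-d_t)/2$ sum to zero.

Apply \eqref{three} with $x=w^t$, $y=w^{t+1}+s_t$ and $z=w^*+s_t$. Here $y-x=(\bar d+d_t)/2$, and $f(z)\le f(w^*)+\frac L2\|s_t\|^2$ because $\nabla f(w^*)=0$. By the parallelogram law,
\begin{align}
f(w^{t+1}+s_t)-f(w^*)&\le\langle\nabla f(w^t),w^{t+1}-w^*\rangle\notag\\
&\quad+\tfrac L4\|d_t\|^2+\tfrac L4\|\bar d\|^2.\label{s1}
\end{align}
Since $\nabla f(w^t)=e(t)-d_t/\eta$ and $r_t^2=\|(w^{t+1}-w^*)-d_t\|^2$, the inner product in \eqref{s1} equals
\begin{equation}
\langle e(t),w^{t+1}-w^*\rangle+\frac{r_t^2-r_{t+1}^2-\|d_t\|^2}{2\eta}.
\end{equation}
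The total coefficient of $\|d_t\|^2$ is $\frac L4-\frac1{2\eta}\le0$, so
\begin{equation*}
f(w^{t+1}+s_t)-f(w^*)\le\frac{r_t^2-r_{t+1}^2}{2\eta}+\frac{LR^2}{T^2}+R\|e(t)\|.
\end{equation*}
The points $w^{t+1}+s_t$ have mean $\hat w(T)$. Averaging over $t$ and using the convexity of $f$ gives \eqref{lemeq}.
\end{IEEEproof}

Without the shift, the coefficient of $\|d_t\|^2$ in \eqref{s1} would be $L/2$, and one would recover the standard argument for $\eta\le1/L$. The shift halves this coefficient and leaves the output unchanged.

\begin{theorem}[The Loss Bound for SFL]\label{th:sfl}
Under SFL with $\eta\le2/L$,
\begin{equation}
f(\hat w(T))-f(w^*)\le\frac{R^2}{2\eta T}+\frac{LR^2}{T^2}\le B_T.\label{sfl}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $e(t)=0$ in Lemma~\ref{lem} and use $\mu\le L$.
\end{IEEEproof}

\subsection{Convergence Analysis of AUDG}
Two statistics of a run control its loss. They are the average weighted delay of the applied gradients and the average weight of the absent clients:
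\begin{equation}
\bar\tau=\frac1T\sum_{t=1}^T\sum_{i\in\mathcal I_t}\lambda_i\tau_i(t),\qquad
\bar a=\frac1T\sum_{t=1}^T\sum_{i\notin\mathcal I_t}\lambda_i.
\end{equation}
In the next theorem, \eqref{main} is the main bound of \cite{hao}.

\begin{theorem}[The Loss Bound for AUDG]\label{th:audg}
Under \eqref{audg} with $\eta\le2/L$, every sample path satisfies
\begin{align}
f(\hat w(T))-f(w^*)&\le\frac{R^2}{2\eta T}+\frac{LR^2}{T^2}\notag\\
&\quad+\eta LRG\,\bar\tau+LR(R+\phi)\,\bar a.\label{path}
\end{align}
Consequently,
\begin{align}
&E[f(\hat w(T))]-f(w^*)\le B_T+\frac{LR^2}2M_1\notag\\
&\quad+\big(N-E[|\mathcal I_t|]\big)\Big(\frac{2L-\mu}2\phi^2+\frac32LR^2\Big)\notag\\
&\quad+\frac{\eta^2G^2(L-\mu)}2E[|\mathcal I_t|]\,M_1+\frac{\eta^2G^2LN}2M_3.\label{main}
\end{align}
\end{theorem}
\begin{IEEEproof}
Since $\nabla f_i(w_i^*)=0$, an absent client has the same effect as one that reports its gradient at $w_i^*$. Thus
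\begin{align}
e(t)&=\sum_{i\in\mathcal I_t}\lambda_i\big[\nabla f_i(w^t)-\nabla f_i(w^{t-\tau_i(t)})\big]\notag\\
&\quad+\sum_{i\notin\mathcal I_t}\lambda_i\big[\nabla f_i(w^t)-\nabla f_i(w_i^*)\big].
\end{align}
Each step of \eqref{audg} has length at most $\eta G$, so $\|w^t-w^{t-\tau_i(t)}\|\le\eta G\tau_i(t)$. Also, $\|w^t-w_i^*\|\le R+\phi$. As the gradients are $L$-Lipschitz,
\begin{equation}
\|e(t)\|\le\eta LG\sum_{i\in\mathcal I_t}\lambda_i\tau_i(t)+L(R+\phi)\sum_{i\notin\mathcal I_t}\lambda_i.
\end{equation}
Lemma~\ref{lem} now gives \eqref{path}.

Take expectations in \eqref{path}. Its first two terms sum to at most $B_T$, while $\mathbb E\,\bar\tau\le M_1\le NM_3$ and $\mathbb E\,\bar a\le N-E[|\mathcal I_t|]$. By $2uv\le u^2+v^2$ and $\mu\le L$,
\begin{align*}
\eta LRG&\le\frac{LR^2}2+\frac{\eta^2G^2L}2,\\
LR(R+\phi)&\le\frac32LR^2+\frac{2L-\mu}2\phi^2.
\end{align*}
This proves \eqref{main}, even without its nonnegative term containing $E[|\mathcal I_t|]\,M_1$.
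\end{IEEEproof}

The proof of \eqref{path} uses Assumption~\ref{as:cv} only through ordinary convexity. The constant $\mu$ enters only in the comparison with \eqref{main}.

\section{Pseudo-synchronous Updates by Reusing Delayed Gradients}
Theorem~\ref{th:audg} assumes no relation between the sets $\mathcal I_t$ and the delays. Gradient reuse therefore needs no separate argument.

\subsection{Convergence Analysis of PSURDG}
\begin{definition}
The PSURDG aggregation rule \cite{hao} is
\begin{equation}
w^{t+1}=w^t-\eta\sum_{i=1}^N\lambda_i\nabla f_i(w^{t-\tau_i(t)}),\label{psurdg}
\end{equation}
where $\tau_i(t)$ is the age of the gradient held for client $i$.
\end{definition}

\begin{theorem}[The Loss Bound for PSURDG]\label{th:ps}
Under \eqref{psurdg} with $\eta\le2/L$,
\begin{align}
&E[f(\hat w(T))]-f(w^*)\le\frac{R^2}{2\eta T}+\frac{LR^2}{T^2}+\eta LRG\,M_1\label{psnew}\\
&\le B_T+\frac{LR^2}2M_1+\frac{N\eta^2G^2}2\big[(L-\mu)M_1+LM_3\big].\label{psold}
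\end{align}
\end{theorem}
\begin{IEEEproof}
Rule \eqref{psurdg} is \eqref{audg} with $\mathcal N$ in place of $\mathcal I_t$. Then $\bar a=0$ and $\mathbb E\,\bar\tau=M_1$. The expectation of \eqref{path} becomes \eqref{psnew}, and the upper bound \eqref{main} on its right-hand side becomes \eqref{psold}.
\end{IEEEproof}

\subsection{The Comparison Between the Two Schemes}
The bound \eqref{psold} of \cite{hao} contains the term $\frac12LR^2M_1$, which no choice of $\eta$ or $T$ reduces. In \eqref{psnew}, the whole cost of delay is proportional to $\eta$. If $R$, $G$ and $M_1$ stay bounded, the choice $\eta=1/(L\sqrt T)$ gives PSURDG an expected loss gap of $O(1/\sqrt T)$.

For AUDG, the absence term of \eqref{path} does not shrink with $\eta$, and this reflects a real bias. Take two equally weighted clients with $f_1(w)=\frac L2(w-\phi)^2$ and $f_2(w)=\frac L2(w+\phi)^2$. Let $w^1=\phi$ and $\mathcal I_t=\{1\}$ for all $t$. The iterates never move, so we may take $R=\phi$, and the loss gap is $L\phi^2/2$ for all $\eta$ and $T$. The absence term equals $L\phi^2$, which is only twice as large.

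\section{The Admissible Range of the Learning Rate}
The theorems of \cite{hao} are stated without a condition on $\eta$. The following result describes what happens outside the range treated above.

\begin{theorem}[Learning Rates Above $2/L$]
Fix $N$, $L$ and any $\eta>2/L$.
\begin{enumerate}
\item[(a)] There is an instance satisfying Assumptions~\ref{as:het}--\ref{as:G} for which the loss gap exceeds the right-hand sides of \eqref{sfl}, \eqref{main} and \eqref{psold} for all large even $T$.
\item[(b)] The bounds of Theorems~\ref{th:sfl}--\ref{th:ps} hold once $\frac14(\eta L-2)\eta G^2$ is added to each of them.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Put $h=\eta L>2$ and $\mu=L/(h-1)<L$. Give every client the loss
\begin{equation}
f_i(w)=\begin{cases}\frac L2w^2,&w\ge0,\\[2pt] \frac\mu2w^2,&w<0.\end{cases}
\end{equation}
Its derivative is continuous and piecewise linear with slopes $\mu$ and $L$. Hence Assumptions~\ref{as:het}--\ref{as:cv} hold with $w^*=0$ and $\phi=0$.

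Run SFL, which is a special case of both schemes, from $w^1=1$. Then $w^2=1-h<0$ and $w^3=(1-\eta\mu)(1-h)=1$, so the iterates have period two. Assumptions~\ref{as:R} and~\ref{as:G} hold with $R=h-1$ and $G=LR$, the latter on all of $[-R,R]$. For even $T$, we have $\hat w(T)=1-h/2$ and
\begin{equation}
f(\hat w(T))-f(w^*)=\frac{\mu(h-2)^2}8>0.
\end{equation}
All three right-hand sides equal $B_T$, which tends to zero.

(b) The condition $\eta\le2/L$ was used only to discard $(\frac L4-\frac1{2\eta})\|d_t\|^2$ in Lemma~\ref{lem}. Since $\|d_t\|\le\eta G$, this term is at most $\frac14(\eta L-2)\eta G^2$.
\end{IEEEproof}

\section{Conclusion}
We derived the loss bounds of Hao \emph{et al.} by treating AFL as gradient descent with errors. A delayed client supplies its gradient at a point within $\eta G\tau_i(t)$ of the current parameters, and an absent client in effect supplies it at a point within $R+\phi$. Together with one averaged descent inequality, these two distances give the SFL, AUDG and PSURDG bounds in a stronger form. The argument applies for all $\eta\le2/L$, and this threshold cannot be raised.

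\end{document}
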